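\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\hp}{\hat{\pi}_0}

\begin{document}
\title{\textbf{The Default q-Value Method Does Not Control the False Discovery Rate, Even Asymptotically Under Independence}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The q-value method estimates the proportion $\pi_0$ of null hypotheses by fitting a smoothing spline to Storey's estimators. We show that, with the default settings of the \texttt{qvalue} package, this estimator converges to a limit below $\pi_0$ for $z$, two-sided $t$, $\chi^2$ and $F$ tests whenever $\pi_0<1$ and all non-null effects exceed a threshold. This holds for independent and for weakly dependent p-values. For $z$ tests the shortfall is small. However, over independent models with uniform nulls and a nonincreasing alternative density, the worst-case false discovery rate (FDR) at nominal level $q$ converges to exactly $(q+b)/(1+b)$ with $b\approx0.118$. At $q=0.05$ this is about $0.15$. Changing the grid or the amount of smoothing does not restore control, unless the estimator reduces to Storey's estimator at the last grid point. More generally, every estimator that has variance uniformly $O(1/n)$ and is asymptotically unbiased for linear densities fails to control the FDR over these models, and we prove a sharp inequality between bias and variance. We also show that the bootstrap choice of the tuning parameter can exceed the nominal level by order $n^{-1/2}$, and we give a corrected smoother with finite-sample control under independence.
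\end{abstract}

\section{Introduction}
For independent p-values, the procedure of \cite{bh95} (BH) at level $q$ has FDR $\pi_0q$, where $\pi_0$ is the proportion of true null hypotheses. Adaptive procedures, beginning with \cite{bh00}, try to recover the lost factor by running BH at level $q/\hp$. The basic estimator, due to \cite{ss82} and \cite{s02}, counts the p-values above a tuning parameter $\lambda$. For fixed $\lambda$ it is biased upwards, and \cite{sts04} proved that it gives asymptotic FDR control under weak dependence. Two automatic methods were introduced to avoid choosing $\lambda$: the bootstrap rule of \cite{sts04} and the spline smoother of \cite{st03}. The smoother is the default of the \texttt{qvalue} package \citep{qvalue} and is a standard tool in genomics.

The existing guarantees cover neither method. They apply to coordinatewise monotone estimators \citep{br09,dm23}, to certain weighted averages of Storey's estimators \citep{hj16}, to a $\lambda$ chosen as a stopping time \citep{mlj19,g25}, and to a renormalized minimum over $\lambda$ \citep{gr26}. The automatic methods have been examined by simulation, for example by \cite{b04}, who observed underestimation by the bootstrap rule, and by \cite{llf05}. We know of no earlier result that decides whether the smoother controls the FDR as the number of hypotheses grows.

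Our starting point is a table in \cite{das24}, who studied the estimators of \cite{bh00}, \cite{s02} and \cite{ps16} under dependence. With $10^6$ Gaussian tests, Table 13 of that paper reports the estimates $0.496$, $0.597$, $0.647,\dots$ for $\pi_0=0.5$, $0.6$, $0.65,\dots$, and these are read as evidence of consistency. The small deficits are, however, the same under three different dependence structures. We show that they agree to every printed digit with the limit of the default smoother, and that this limit is below $\pi_0$.

In this article we determine how general and how large this failure is. Section \ref{sec:default} proves it for the standard tests when the effects exceed a threshold. Section \ref{sec:worst} finds the exact limiting worst-case FDR under independence for every fixed affine combination of Storey's estimators. Section \ref{sec:boot} treats the bootstrap rule. Section \ref{sec:general} shows that the obstruction applies to all estimators with variance of order $1/n$, linear or not, and gives a correction.

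\section{The model and the plug-in procedure}
Let $P_1,\dots,P_n$ be p-values, with $H_i=0$ if the $i$-th null hypothesis is true and $H_i=1$ otherwise. We consider the mixture
\begin{equation}\label{mixture}
F(t)=\pi_0t+\pi_1F_1(t),\qquad \pi_1=1-\pi_0,
\end{equation}
where $F_1$ has a density $f_1$ on $[0,1]$. Let $F_n$ be the empirical cdf of the p-values and $V_n(t)=n^{-1}\#\{i:H_i=0,\ P_i\le t\}$. We use two sampling assumptions.
\begin{itemize}
\item \emph{Independence.} The pairs $(P_i,H_i)$ are i.i.d.\ with $\Pr(H_i=0)=\pi_0$. The law of $P_i$ is uniform given $H_i=0$, and is $F_1$ given $H_i=1$.
\item \emph{Weak dependence} \citep{sts04}. For every $t$, $F_n(t)\to F(t)$ and $V_n(t)\to\pi_0t$ in probability. By monotonicity the convergence is uniform in $t$.
\end{itemize}
The second assumption covers stationary ergodic and $m$-dependent pairs with the above marginal law. Under independence, $V_n$ is the restriction to $[0,1]$ of the empirical cdf of the $P_i+2H_i$. The Dvoretzky--Kiefer--Wolfowitz inequality \citep{m90} bounds $\Pr(\sup_t|V_n(t)-\pi_0t|>x)$ by $2e^{-2nx^2}$, so
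\begin{equation}\label{dkw}
E\sup_t|V_n(t)-\pi_0t|^2\le 1/n .
\end{equation}

Fix $q\in(0,1)$. Given $\hp>0$, the estimated q-value of $P_{(i)}$ is $\min(\hp,1)\min_{j\ge i}nP_{(j)}/j$. Rejecting the hypotheses whose q-value is at most $q$ is the same as running BH at the level
\[
a_n=\phi(\hp),\qquad \phi(x)=\frac{q}{\min\{1,\max(x,q)\}} .
\]
The function $\phi$ is nonincreasing and Lipschitz on $\mathbb R$, with values in $[q,1]$. If $\hp\le0$ we set $a_n=0$. Any other fixed level would give the same results. We write $\FDP$ for the proportion of true nulls among the rejections, taken as zero if there are none, and $\FDR_n=E[\FDP]$.

The following lemma adapts arguments of \cite{sts04} and \cite{hj16}.

\begin{lemma}\label{plug}
(a) Assume weak dependence and $\hp\to T>0$ in probability. If $\phi(T)F(t_0)>t_0$ for some $t_0$, then $\FDR_n\to\pi_0\phi(T)$. Such a $t_0$ exists if $\pi_1>0$ and $f_1(0+)=\infty$.

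(b) Assume independence, and let $\hp$ be a function of $\{F_n(t):t\ge\lambda_*\}$ for some fixed $\lambda_*>0$. Let $\hat t=\max\{t\in[0,1]:t\le a_nF_n(t)\}$ and $\tau=\max(\hat t,\lambda_*)$. Then
\begin{equation}\label{exact}
\FDR_n=E\Big[a_n\frac{V_n(\tau)}{\tau}\Big],\qquad |\FDR_n-\pi_0E[a_n]|\le\frac1{\lambda_*\sqrt n}.
\end{equation}
\end{lemma}

\begin{proof}
BH rejects the p-values that are at most $\hat t$, and maximality gives $\hat t=a_nF_n(\hat t)$. Hence $\FDP=a_nV_n(\hat t)/\hat t$ whenever $\hat t>0$. In case (a), $a_n\to\phi(T)$ and $\Pr(\hat t\ge t_0)\to1$. So $\FDP\to\pi_0\phi(T)$ in probability, and bounded convergence applies.

For (b), condition on the $H_i$, on the non-null p-values and on all $\max(P_i,\lambda_*)$. This determines $a_n$, $\tau$, $V_n(\tau)$ and the event $\{\hat t<\lambda_*\}$. Outside this event, $\FDP=a_nV_n(\tau)/\tau$. On it, the procedure is BH at level $a_nF_n(\lambda_*)/\lambda_*<1$ applied to the $nF_n(\lambda_*)$ numbers $P_i/\lambda_*$ that are at most $1$. Among these, the $nV_n(\lambda_*)$ nulls are conditionally i.i.d.\ uniform. For independent p-values with uniform nulls, the FDR of BH equals its level times the fraction of nulls \citep[Theorem 5.1]{by01}. So the conditional FDR is $a_nV_n(\lambda_*)/\lambda_*$. This proves the identity, and the bound follows from \eqref{dkw}.
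\end{proof}

Storey's estimator is $\hp(\lambda)=\{1-F_n(\lambda)\}/(1-\lambda)$. Take a grid $0\le\lambda_1<\dots<\lambda_K<1$ with $K\ge2$, and real weights with $\sum_jw_j=1$, neither depending on $n$. We call
\begin{equation}\label{linear}
\hp^w=\sum_{j=1}^Kw_j\hp(\lambda_j)=\frac1n\sum_{i=1}^n\psi(P_i),\qquad
\psi(x)=\sum_{j:\lambda_j<x}\frac{w_j}{1-\lambda_j},
\end{equation}
a \emph{linear estimator}. A smoothing spline with prescribed degrees of freedom, evaluated at a prescribed point, has this form. Under weak dependence,
\begin{equation}\label{limit}
\hp^w\stackrel{P}{\to}T=\pi_0+\pi_1B(f_1),\qquad
B(f_1)=\int_0^1\psi f_1=\sum_jw_j\frac{1-F_1(\lambda_j)}{1-\lambda_j}.
\end{equation}
Under independence, Lemma \ref{plug}(b) applies with $\lambda_*$ equal to the smallest positive grid point.

\section{Inconsistency of the default smoother}\label{sec:default}
The default estimator in version 2 of \texttt{qvalue} is obtained as follows.
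\begin{itemize}
\item Compute $\hp(\lambda_j)$ for $\lambda_j=j/20$, $j=1,\dots,19$.
\item Fit the cubic smoothing spline with three degrees of freedom, that is, the one whose smoother matrix has trace $3$.
\item Take the fitted value at $\lambda=0.95$.
\end{itemize}
The final truncation at $1$ is already included in $\phi$. The next lemma is a finite calculation, carried out in the appendix.

\begin{lemma}\label{weights}
The weight vector of the default smoother is within Euclidean distance $10^{-4}$ of the one in Table \ref{tab:w}. Moreover, $\psi=0$ on $[0,0.05]$, $\psi<0$ on $(0.05,0.7]$ and $\psi>0$ on $(0.7,1]$.
\end{lemma}

\begin{table}[ht]
\centering
\caption{Default weights, and approximate values of $\psi$ on $(\lambda_j,\lambda_j+0.05]$}\label{tab:w}
\begin{tabular}{|c|r|r||c|r|r|}
\hline
$\lambda_j$&$w_j$&$\psi$&$\lambda_j$&$w_j$&$\psi$\\ \hline
0.05&$-0.00250$&$-0.003$&0.55&$-0.00778$&$-0.262$\\
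0.10&$-0.00653$&$-0.010$&0.60&$0.00726$&$-0.244$\\
0.15&$-0.01054$&$-0.022$&0.65&$0.02926$&$-0.161$\\
0.20&$-0.01444$&$-0.040$&0.70&$0.05948$&$0.038$\\
0.25&$-0.01807$&$-0.064$&0.75&$0.09891$&$0.433$\\
0.30&$-0.02117$&$-0.095$&0.80&$0.14806$&$1.174$\\
0.35&$-0.02330$&$-0.131$&0.85&$0.20667$&$2.551$\\
0.40&$-0.02389$&$-0.170$&0.90&$0.27324$&$5.284$\\
0.45&$-0.02216$&$-0.211$&0.95&$0.34467$&$12.177$\\
0.50&$-0.01717$&$-0.245$&&&\\ \hline
\end{tabular}
\end{table}

Thus every p-value in $(0.05,0.7]$ is counted as a negative number of null hypotheses. To see when this dominates, let $g_\mu>0$ be the density of a p-value under effect size $\mu\ge0$, with $g_0=1$. We assume the following form of monotone likelihood ratio.
\begin{itemize}
\item[(M)] For $0<x<y<1$, the ratio $g_\mu(x)/g_\mu(y)$ is strictly increasing in $\mu$ and tends to $\infty$ as $\mu\to\infty$.
\end{itemize}

\begin{tcolorbox}
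\begin{theorem}\label{tests}
Consider the default smoother and a family satisfying (M). This includes one-sided and two-sided $z$ tests, two-sided $t$ tests, and $\chi^2$ and $F$ tests with noncentral alternatives.
\begin{itemize}
\item[(a)] There is a finite $\mu^*$ such that $B(g_\mu)>0$ for $\mu<\mu^*$ and $B(g_\mu)<0$ for $\mu>\mu^*$.
\item[(b)] Let $\pi_0<1$ and let $f_1$ be any mixture of densities $g_\mu$ with $\mu>\mu^*$. Under weak dependence, the estimator converges to a limit $T<\pi_0$. Under independence, if $T>0$ and $q<\pi_0$, then
\[
\lim_{n\to\infty}\FDR_n=\pi_0\min(1,q/T)>q .
\]
\item[(c)] For $N(\mu,1)$ statistics, $1.5<\mu^*<1.6$ for one-sided tests and $3.8<\mu^*<4$ for two-sided tests. In the two-sided case, $B(g_\mu)>-0.001$ for all $\mu$.
\end{itemize}
\end{theorem}
\end{tcolorbox}

By Theorem \ref{all}(b) below, the condition $T>0$ holds whenever $\pi_0\ge0.11$. For one-sided $z$ tests, the condition on the effects holds as soon as every false null has power at least one half at level $0.05$.

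\subsection{Proof of Theorem \ref{tests}}
We first verify (M). For the one-sided $z$ test it is immediate from $g_\mu(x)=\exp\{\mu\Phi^{-1}(1-x)-\mu^2/2\}$. Noncentral $\chi^2$ and $F$ laws are Poisson mixtures. With noncentrality $2\mu$, this gives $g_\mu(x)=e^{-\mu}h(\mu s(x))$, where $h$ is an entire power series with all coefficients positive and $s>0$ is strictly decreasing. Here $s(x)$ is the upper $x$-quantile of the null $\chi^2$ law, or of the beta law associated with the $F$ statistic. The function $e(u)=uh'(u)/h(u)$ is the mean of a power series distribution with unbounded support, so it increases strictly to infinity. Now (M) follows from
\[
\log\frac{g_\mu(x)}{g_\mu(y)}=\int_{s(y)}^{s(x)}e(\mu s)\,\frac{ds}{s}.
\]
Two-sided $z$ and $t$ tests are the cases with one numerator degree of freedom, up to an increasing change of parameter.

(a) Write
\[
\frac{B(g_\mu)}{g_\mu(0.7)}=\int_0^1\psi(x)\frac{g_\mu(x)}{g_\mu(0.7)}\,dx .
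\]
By (M) and Lemma \ref{weights}, the integrand vanishes for $x\le0.05$ and is strictly decreasing in $\mu$ for every other $x\ne0.7$. On $(0.05,0.7)$ it tends to $-\infty$. So the integral equals $1$ at $\mu=0$, decreases strictly, and tends to $-\infty$ by monotone convergence. This proves (a). The argument is the simplest case of the variation diminishing property \citep{k68}.

(b) By (a) and linearity, $B(f_1)<0$. The claims follow from \eqref{limit} and \eqref{exact}.

(c) Put $y_j=\{1-F_1(\lambda_j)\}/(1-\lambda_j)$. By Lemma \ref{weights}, using Table \ref{tab:w} in \eqref{limit} causes an error of at most $10^{-4}\|y\|_2$. For one-sided tests, $1-F_1(\lambda)=\Phi(\Phi^{-1}(1-\lambda)-\mu)$, and to within $2\cdot10^{-4}$,
\[
B(g_{1.5})=0.0027,\qquad B(g_{1.6})=-0.0022,\qquad B(g_2)=-0.0079 .
\]
For two-sided tests, $1-F_1(\lambda)=\Phi(z-\mu)-\Phi(-z-\mu)$ with $z=\Phi^{-1}(1-\lambda/2)$. Separating positive and negative weights gives, to within $10^{-5}$,
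\[
B(g_{3.8})=0.000947-0.000827>0,\qquad B(g_4)=0.000439-0.000459<0 .
\]
Part (a) now locates $\mu^*$ in both cases. Finally, in the two-sided case $B(g_\mu)>0$ for $\mu\le3.8$. For larger $\mu$, each $y_j$ is smaller than at $3.8$, so the negative terms sum to more than $-0.001$. \qed

\subsection{Behaviour under dependence}
By Lemma \ref{plug}(a), the FDR formula in Theorem \ref{tests}(b) also holds under weak dependence if $f_1(0+)=\infty$, as it is for $z$ and $\chi^2$ tests.

The experiment in Table 13 of \cite{das24} uses one-sided tests with $\mu=2$ and $m$-dependent Gaussian noise, for $m=1,2,5$. In that setting the default smoother converges to $T\approx\pi_0-0.0079\,\pi_1$. Table \ref{tab:das} shows that this matches all ten reported values. The values are labelled there as bootstrap estimates. But by \eqref{bootbound} below, the bootstrap rule on a grid ending at $0.95$ converges to about $\pi_0+0.0027\,\pi_1$. This suggests that they were produced by the default smoother.

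\begin{table}[ht]
\centering\small
\caption{The limit $T$ and the simulation of \cite{das24} with $n=10^6$}\label{tab:das}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|l|cccccccccc|}
\hline
$\pi_0$&.5&.6&.65&.7&.75&.8&.85&.9&.95&.98\\ \hline
$T$&.4960&.5968&.6472&.6976&.7480&.7984&.8488&.8992&.9496&.9798\\
Reported&.496&.597&.647&.698&.748&.798&.849&.899&.950&.980\\ \hline
\end{tabular}
\end{table}

\section{Worst-case FDR of the estimator proposed in Storey and Tibshirani (2003)}\label{sec:worst}
For a linear estimator and a nonempty class $\mathcal A$ of alternative densities, define
\[
b(\mathcal A)=\max\Big\{0,\ -\inf_{f_1\in\mathcal A}B(f_1)\Big\}.
\]
This constant alone determines the worst case.

\begin{tcolorbox}
\begin{theorem}\label{worst}
Under independence, for every linear estimator and every $q\in(0,1)$,
\[
\lim_{n\to\infty}\ \sup_{\pi_0\in[0,1],\ f_1\in\mathcal A}\FDR_n=\frac{q+b(\mathcal A)}{1+b(\mathcal A)} .
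\]
This value is also approached by limits of $\FDR_n$ in models that do not depend on $n$.
\end{theorem}
\end{tcolorbox}

\begin{proof}
Write $b=b(\mathcal A)$. We have $a_n\le\phi(\hp^w)$ and $E|\hp^w-T|\le\|\psi\|_\infty/\sqrt n$. Since $\phi$ is Lipschitz, \eqref{exact} gives $\FDR_n\le\pi_0\phi(T)+O(n^{-1/2})$, uniformly over the models. Put $x=\pi_0-b\pi_1$, so that $x\le\min(T,1)$. Then
\[
\pi_0\phi(T)\le\frac{x+b}{1+b}\,\phi(x).
\]
The right side increases in $x$ up to $q$. On $[q,1]$ it equals $q(1+b/x)/(1+b)$, which is nonincreasing. Its maximum is therefore $(q+b)/(1+b)$.

If $b=0$, the model with $\pi_0=1$ has $\FDR_n\to q$. If $b>0$, choose $f_1\in\mathcal A$ with $b'=-B(f_1)>0$ close to $b$, and let $\pi_0=(q+b')/(1+b')$. Then $T=q$, so $a_n\to1$ in probability and $\FDR_n\to\pi_0$.
\end{proof}

From now on, $b$ denotes the constant for the class of all nonincreasing densities. Every such density is a mixture of uniform densities on intervals $[0,t]$. Hence
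\begin{equation}\label{bformula}
b=\max\Big\{0,\ \max_{0<t\le1}\frac{-\Psi(t)}{t}\Big\},\qquad
\Psi(t)=\int_0^t\psi=\sum_jw_j\frac{(t-\lambda_j)_+}{1-\lambda_j}.
\end{equation}
Since $\Psi(t)/t$ is monotone between grid points, only grid points need to be checked.

Several versions of the smoother are in use. The description in \cite{st03} has a finer grid ending at $0.95$ and evaluates the spline at $\lambda=1$. Whatever the grid and the degrees of freedom, a smoothing spline reproduces straight lines. So does a polynomial regression of positive degree. If the fit is evaluated at $x_0$, this means
\begin{equation}\label{lines}
\sum_jw_j=1,\qquad\sum_jw_j\lambda_j=x_0 .
\end{equation}
This property is enough to cause the failure.

\begin{tcolorbox}
\begin{theorem}\label{all}
(a) Let a linear estimator satisfy \eqref{lines} with $\lambda_K\le x_0\le1$. Then $b\ge(x_0-\lambda_K)/\lambda_K$. Moreover $b>0$, unless the estimator is $\hp(\lambda_K)$ itself. With this one exception, its limiting worst-case FDR over independent models with nonincreasing $f_1$ exceeds $q$, for every $q\in(0,1)$.

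(b) For the default smoother, $0.1179<b<0.1189$. The worst case is attained by the uniform alternative on $[0,0.7]$ with $\pi_0=(q+b)/(1+b)$.
\end{theorem}
\end{tcolorbox}

\begin{proof}
(a) By \eqref{lines}, $\Psi(1)=1$ and $2\int_0^1\Psi=\sum_jw_j(1-\lambda_j)=1-x_0$. The function $\Psi(t)+bt$ is nonnegative, is affine on $[\lambda_K,1]$, and equals $1+b$ at $t=1$. Therefore
\[
1-x_0+b=2\int_0^1\{\Psi(t)+bt\}\,dt\ge(1+b)(1-\lambda_K),
\]
which is the stated bound. If $b=0$, then $x_0=\lambda_K$ and equality holds. This forces $\Psi=0$ on $[0,\lambda_K]$, so $w_1=\dots=w_{K-1}=0$.

(b) With the weights of Table \ref{tab:w}, the three largest values of $-\Psi(t)/t$ on the grid are $0.1184$, $0.1152$ and $0.1080$, at $t=0.7$, $0.65$ and $0.75$. The coefficient of each $w_j$ in $\Psi(t)/t$ lies in $[0,1]$, so the error is at most $\sqrt{19}\cdot10^{-4}$. The last statement follows from the proof of Theorem \ref{worst}.
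\end{proof}

For the default smoother, the limiting worst-case FDR is about $0.15$ at $q=0.05$, and it exceeds $0.105$ however small $q$ is. For any version that extrapolates from $0.95$ to $1$, part (a) gives $b\ge1/19$, so the worst case is at least $0.05+0.95q$. Also, with the alternative in part (b) and $\pi_0\le0.1$, the default estimator converges to a negative number, although all the p-values are valid.

\section{Estimator proposed in Storey, Taylor and Siegmund (2004)}\label{sec:boot}
The bootstrap rule uses $m_n=\min_j\hp(\lambda_j)$ as a pilot value and estimates the mean squared error at each grid point by resampling the p-values. We consider the exact bootstrap expectation, without Monte Carlo error. It equals
\[
M_j=\frac{F_n(\lambda_j)\{1-F_n(\lambda_j)\}}{n(1-\lambda_j)^2}+\{\hp(\lambda_j)-m_n\}^2 .
\]
The estimator $\hp^B$ is $\hp(\lambda_j)$ at the first index minimizing $M_j$. Comparing with an index that attains $m_n$ gives
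\begin{equation}\label{bootbound}
0\le\hp^B-m_n\le\frac1{2(1-\lambda_K)\sqrt n}.
\end{equation}
Under weak dependence, $\hp^B$ therefore converges to $\min_j\{1-F(\lambda_j)\}/(1-\lambda_j)\ge\pi_0$. So, unlike the smoother, it is conservative in the limit. It can fail at the next order.

\begin{theorem}\label{boot}
Assume independence and $q<\pi_0<1$. Let $f_1$ be nonincreasing, with $F_1(\lambda_{K-1})=1$ and $\pi_0+\pi_1f_1(0+)>\pi_0/q$. Then there is a constant $\gamma>0$ such that
\[
E[\hp^B]=\pi_0-\frac{\gamma+o(1)}{\sqrt n},\qquad
\FDR_n=q\Big(1+\frac{\gamma+o(1)}{\pi_0\sqrt n}\Big).
\]
In particular, $\FDR_n>q$ for all large $n$.
\end{theorem}

In the limit, the rule accepts a noisier estimate only when that estimate is smaller, and this produces the bias. The details are in the appendix.

\section{General estimators and a correction}\label{sec:general}
One might hope that a nonlinear method could remove the bias of Storey's estimator safely. The simplest test case is the linear alternative $f_1(x)=2(1-x)$, for which $\hp(\lambda)$ has bias $(1-\lambda)\pi_1$.

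Assume independence, and let $\hp$ be an arbitrary sequence of estimators based on the p-values. Let $\mathcal M_\epsilon$ be the set of nonincreasing p-value densities $f$ with $f\ge1-\epsilon$. We measure the variance near the global null by
\[
\sigma_\epsilon^2=\limsup_{n\to\infty}\sup_{f\in\mathcal M_\epsilon}n\Var_f(\hp),\qquad
\sigma^2=\lim_{\epsilon\downarrow0}\sigma_\epsilon^2 .
\]
For a linear estimator, $\sigma^2=\int\psi^2-1$.

\begin{tcolorbox}
\begin{theorem}\label{tradeoff}
Assume independence and $\sigma^2<\infty$.

(a) Let $b,c\ge0$ satisfy $(b+c)/(1+b)<2/3$. Suppose that, for every $\pi_0$, we have $\liminf_nE[\hp]\ge\pi_0-b\pi_1$ for all nonincreasing $f_1$, and $\limsup_nE[\hp]\le\pi_0+c\pi_1$ for the linear alternative. Then
\begin{equation}\label{ineq}
(b+c)\{\sigma^2+(1+b)^2\}\ge\tfrac89(1+b)^3 .
\end{equation}
For every such pair with $b+c>0$, some estimator attains equality.

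(b) Suppose that $E[\hp]\to\pi_0$ for the linear alternative and every $\pi_0$. Then for every $q\in(0,1)$ there is a fixed model with nonincreasing $f_1$ in which $\liminf_n\FDR_n>q$.
\end{theorem}
\end{tcolorbox}

The proof is in the appendix. It integrates the Cram\'er--Rao inequality along a segment, in the spirit of the bias--variance bounds of \cite{l95} and \cite{ds23}. Storey's estimator has $b=0$ and $c(\sigma^2+1)=1$. At equal variance, therefore, an asymptotically conservative estimator can reduce its bias coefficient $c<2/3$ by at most one ninth. The default smoother has $c=0.05$ and $\sigma^2<8.3$. By \eqref{ineq}, every estimator with these two properties must have $b>0.06$.

\subsection{A corrected smoother}
Return to a linear estimator, with the constant $b$ of \eqref{bformula}. If $f_1$ is nonincreasing, then $\pi_0\le(T+b)/(1+b)$. For $b>0$, equality holds at the worst-case alternative, whatever $\pi_0$ is. So the smallest correction that uses only the reported estimate is
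\[
\tilde\pi_0=\frac{\hp^w+b}{1+b}.
\]
Because $\hp(0)=1$, this is again a linear estimator, and its constant \eqref{bformula} is zero. By Theorem \ref{worst}, its limiting worst-case FDR over independent models with nonincreasing $f_1$ is exactly $q$. For the default smoother, the correction multiplies the q-values by about $1.01$, $1.11$ and $1.42$ when the reported estimate is $0.9$, $0.5$ and $0.2$.

If the p-values are available, one can do better and remove the negative weights altogether.

\begin{theorem}\label{repair}
Assume independence. For every linear estimator there is a convex combination $\hp^\circ=n^{-1}\sum_i\psi^\circ(P_i)$ of $\hp(0),\hp(\lambda_1),\dots,\hp(\lambda_K)$ with the following properties.
\begin{itemize}
\item[(a)] $\pi_0\le E[\hp^\circ]\le E[\tilde\pi_0]$ whenever $f_1$ is nonincreasing.
\item[(b)] $\Var(\hp^\circ)\le\Var(\tilde\pi_0)$ under the global null.
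\item[(c)] BH at level $q/\{\hp^\circ+\psi^\circ(1)/n\}$ has FDR at most $q$, for every $n$ and every $f_1$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $D(t)=\{\Psi(t)+bt\}/(1+b)\ge0$, so that $\tilde\pi_0=n^{-1}\sum_iD'(P_i)$. Let $D^\circ$ be the greatest convex minorant of $D$, as in isotonic regression \citep{rwd88}, and let $\psi^\circ$ be its left derivative. Then $0\le D^\circ\le D$, $D^\circ(0)=0$ and $D^\circ(1)=1$. So $\psi^\circ$ is a nonnegative, nondecreasing step function with integral $1$ and jumps only on the grid. It therefore has the form \eqref{linear} with nonnegative weights, allowing a weight at $0$.

For the uniform alternative on $[0,t]$, the two biases are $\pi_1D^\circ(t)/t$ and $\pi_1D(t)/t$. Mixing over $t$ gives (a). The function $\psi^\circ$ is obtained by averaging $D'$ over intervals, so Jensen's inequality gives (b).

For (c) we use the following result of \cite{dm23}. Let $g:[0,1]\to[0,1]$ be nondecreasing with $\nu=\int g>0$, and put $\hat n_0=\{1+\sum_ig(P_i)\}/\nu$. Then BH at level $qn/\hat n_0$ has FDR at most $q$ for independent p-values. Take $g=\psi^\circ/\psi^\circ(1)$.
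\end{proof}

For the default smoother, $\psi^\circ$ vanishes on $[0,0.7]$. On the remaining six cells its values are approximately $0.14$, $0.49$, $1.16$, $2.39$, $4.83$ and $10.99$.

\section{Remarks}
The asymptotic conservativeness of q-values with fixed $\lambda$ does not extend to the smoother, and the failure needs no dependence. Its size varies greatly with the model. For one-sided $z$ tests with $\mu=2$ and $\pi_0=0.5$, the limiting FDR at $q=0.05$ is about $0.0508$. For two-sided $z$ tests, Theorem \ref{tests}(c) shows that the asymptotic underestimation is below $0.001$. Large violations require a small $\pi_0$ together with many non-null p-values of moderate size.

Theorem \ref{tests} is proved only for the default settings, whereas Theorems \ref{worst} and \ref{all}(a) hold for every fixed grid and amount of smoothing. Theorem \ref{boot} concerns the minimum as pilot value and does not cover variants that use a quantile. Theorem \ref{tradeoff} does not exclude consistent estimators whose variance is of larger order than $1/n$.

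\section{Appendix}
\subsection{Proof of Lemma \ref{weights}}
Rescale the knots to $1,\dots,19$, and let the spline $s$ minimize $\kappa\sum_j\{y_j-s(j)\}^2+\int(s'')^2$. Let $Q^\top$ be the $17\times19$ matrix of second differences. Let $L$ be the $17\times17$ tridiagonal matrix with entries $(-1,2,-1)$, and put $R=I-L/6$. The smoother matrix is \citep[Chapter 2]{gs94}
\[
S_\kappa=(I+\kappa^{-1}QR^{-1}Q^\top)^{-1}=I-Q(Q^\top Q+\kappa R)^{-1}Q^\top ,
\]
and $w=S_\kappa e_{19}$. The eigenvectors of $S_\kappa$ do not depend on $\kappa$, and its eigenvalues have the form $\kappa/(\kappa+\rho)$ with $\rho\ge0$. Hence $d(\kappa)=\operatorname{tr}S_\kappa$ is increasing and concave, and
\begin{equation}\label{lip}
\|S_\kappa-S_{\kappa'}\|\le\tfrac14|\log(\kappa/\kappa')| .
\end{equation}

\textbf{Step 1: locating $\kappa$.} We have $d(\kappa)=2+\kappa\operatorname{tr}\{(Q^\top Q+\kappa R)^{-1}R\}$ and
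\[
Q^\top Q=L^2+u_+u_+^\top+u_-u_-^\top,\qquad u_\pm=(e_1\pm e_{17})/\sqrt2 .
\]
For $k=1,\dots,17$, the matrix $L$ has the eigenvalue $t_k=2-2\cos(k\pi/18)$ with unit eigenvector $\big(\frac13\sin(jk\pi/18)\big)_j$. The vector $u_+$ has components only for odd $k$, and $u_-$ only for even $k$. In both cases the squared component is $c_k=\frac29\sin^2(k\pi/18)$. Put $r_k=1-t_k/6$ and $\ell_k=t_k^2+\kappa r_k$. The Sherman--Morrison formula, applied to each parity, gives
\[
d(\kappa)=2+\kappa\sum_{\text{odd, even}}\Big(X-\frac{Y}{1+W}\Big),\qquad
X=\sum_k\frac{r_k}{\ell_k},\quad Y=\sum_k\frac{c_kr_k}{\ell_k^2},\quad W=\sum_k\frac{c_k}{\ell_k},
\]
where the inner sums run over $k$ of the given parity. The values are as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$\kappa$&$(X,Y,W)$, odd&$(X,Y,W)$, even&$d(\kappa)$\\ \hline
0.00795&$(127.1577,\ 94.3620,\ 1.92252)$&$(49.2564,\ 52.8650,\ 1.88048)$&2.99990\\
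0.00800&$(126.5195,\ 93.3973,\ 1.91782)$&$(49.1595,\ 52.6412,\ 1.87784)$&3.00302\\ \hline
\end{tabular}
\end{center}
Since $d$ lies above its chord, the root of $d(\kappa)=3$ is in $(0.00795,\,0.007952)$. By \eqref{lip}, replacing it by $0.00795$ changes $w$ by less than $7\cdot10^{-5}$ in norm.

\textbf{Step 2: the weights at $\kappa=0.00795$.} Write $w=e_{19}-Qv$, where $v=(v_2,\dots,v_{18})$ solves $(Q^\top Q+\kappa R)v=Q^\top e_{19}$. Then $Q^\top w=\kappa Rv$. Setting $v_0=v_1=v_{19}=0$, we have $w_j=-(v_{j-1}-2v_j+v_{j+1})$ for $j\le18$. Thus $v_j=-\sum_{i<j}(j-i)w_i$ and $(Rv)_j=v_j-w_j/6$. This gives the recursion
\[
w_{j+1}=2w_j-w_{j-1}-\kappa\Big\{\frac{w_j}6+\sum_{i<j}(j-i)w_i\Big\},\qquad 2\le j\le18 .
\]
By \eqref{lines}, the pair $\big(\sum_jw_j,\ \sum_j(19-j)w_j\big)$ must equal $(1,0)$. The starting values $(w_1,w_2)=(1,1)$ and $(0,1)$ give the pairs $(-92.4776,-190.4542)$ and $(-190.6104,117.8616)$ respectively. Solving the two linear equations gives $w_1\approx-0.00249696$ and $w_2\approx-0.00653182$, and the recursion then gives Table \ref{tab:w}. Rounding to five decimals adds less than $3\cdot10^{-5}$ in norm, which proves the first claim.

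\textbf{Step 3: the sign of $\psi$.} The first eleven weights are negative and the last eight are positive. So $\psi$ first decreases from $0$ and then increases. The vector $\big((1-\lambda_j)^{-1}\big)_j$ has norm below $26$, so the tabulated values of $\psi$ are accurate to $0.004$. The entries $-0.161$ and $0.038$ place the change of sign at $0.7$. \qed

\subsection{Proof of Theorem \ref{boot}}
Let $k<K$ be the first index with $F_1(\lambda_k)=1$. The estimator $\hp(\lambda_j)$ is unbiased for $j\ge k$ and has positive bias for $j<k$. By the central limit theorem, $\big(\sqrt n\{\hp(\lambda_j)-\pi_0\}\big)_{j\ge k}$ converges in law to a centred Gaussian vector $Z$ with
\[
\mathrm{Cov}(Z_i,Z_j)=s_{\min(i,j)},\qquad s_j=\frac{\pi_0}{1-\lambda_j}-\pi_0^2 .
\]
Since $0<s_k<\dots<s_K$, the vector $Z$ has a positive density. For $j<k$ we have $nM_j\to\infty$ in probability. Jointly with the convergence above,
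\[
nM_j\stackrel{d}{\to}s_j+\big(Z_j-\min_{l\ge k}Z_l\big)^2,\qquad j\ge k .
\]
A tie between two of these limits forces $Z$ to satisfy one of finitely many nontrivial polynomial equations. So their minimizer $J$ is almost surely unique, and $\sqrt n(\hp^B-\pi_0)\to Z_J$ in law.

If $J>k$, then $s_J>s_k$ forces $Z_J<Z_k$. This happens with positive probability, for instance whenever $Z_k-\min_lZ_l>\sqrt{s_K}$. Hence
\[
\gamma=-E[Z_J]=E[Z_k-Z_J]>0 .
\]
The difference $m_n-\pi_0$ lies between $\min_j\{\hp(\lambda_j)-E\hp(\lambda_j)\}$ and $\hp(\lambda_k)-\pi_0$. Together with \eqref{bootbound}, this shows that $\sqrt n(\hp^B-\pi_0)$ is bounded in $L^2$. The expansion of $E[\hp^B]$ follows.

Put $a=q/\pi_0<1$. The function $aF(t)-t$ is concave, vanishes at $0$ with positive slope, and is negative at $1$. It therefore changes sign at a single point $t^*\in(0,1)$, and $\hat t\to t^*$ in probability. By \eqref{exact},
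\[
\sqrt n(\FDR_n-q)=E\Big[\frac{a_n}{\tau}\sqrt n\{V_n(\tau)-\pi_0\tau\}\Big]+\pi_0E\big[\sqrt n(a_n-a)\big].
\]
Both $a_n$ and $\tau$ converge to constants. By Donsker's theorem, the first integrand converges in law to a centred normal variable. It is bounded in $L^2$ by \eqref{dkw}, so its mean tends to zero. In the second term, $|a_n-a|\le C|\hp^B-\pi_0|$ for a constant $C$, and the delta method gives $\sqrt n(a_n-a)\to-qZ_J/\pi_0^2$ in law. So the second term tends to $q\gamma/\pi_0$. \qed

\subsection{Proof of Theorem \ref{tradeoff}}
Fix $\epsilon\in(0,1)$ with $\sigma_\epsilon<\infty$. Let $f,\tilde f\in\mathcal M_\epsilon$ be square integrable, and put $f^u=f+u(\tilde f-f)\in\mathcal M_\epsilon$ for $0\le u\le1$. For large $n$, $E_{f^u}[\hp]$ is finite and is a polynomial in $u$. Its derivative is the covariance of $\hp$ with the score $\sum_i(\tilde f-f)(P_i)/f^u(P_i)$. The score has variance at most $n\|\tilde f-f\|_2^2/(1-\epsilon)$. The Cauchy--Schwarz inequality and integration over $u$ give
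\begin{equation}\label{cr}
\limsup_n\big|E_{\tilde f}[\hp]-E_f[\hp]\big|\le\frac{\sigma_\epsilon}{\sqrt{1-\epsilon}}\,\|\tilde f-f\|_2 .
\end{equation}
For $0<\delta<1$, take
\[
f(x)=1-\epsilon+2\epsilon(1-x),\qquad
\tilde f(x)=1-\epsilon(1-\delta)^2+2\epsilon(1-\delta-x)_+ .
\]
Both belong to $\mathcal M_\epsilon$. The first is the model with the linear alternative and $\pi_1=\epsilon$. The second has a nonincreasing alternative and $\pi_1=\epsilon(1-\delta)^2$. Their difference is $\epsilon\{2(x-1+\delta)_+-\delta^2\}$, so $\|\tilde f-f\|_2^2=\epsilon^2(\frac43\delta^3-\delta^4)$.

\textbf{Part (a).} Insert the two bias assumptions in \eqref{cr}, divide by $\epsilon$ and let $\epsilon\downarrow0$. This gives
\[
(1-c)-(1+b)(1-\delta)^2\le\sigma\big(\tfrac43\delta^3-\delta^4\big)^{1/2}.
\]
If $b=c=0$, this is false for small $\delta$. So $b+c>0$, and we may take $\delta=3(b+c)/\{2(1+b)\}\in(0,1)$. The left side then equals $(1+b)(\frac43\delta-\delta^2)$. Hence
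\[
\sigma^2\ge(1+b)^2\Big(\frac4{3\delta}-1\Big),
\]
which is \eqref{ineq}. For equality, use $\hp=n^{-1}\sum_i\psi(P_i)$ with
\[
\psi(x)=\frac{2(1+b)}{\delta^2}(x-1+\delta)_+-b .
\]
Here $\int\psi=1$, $\psi\ge-b$ and $\int2(1-x)\psi(x)\,dx=\frac23(1+b)\delta-b=c$, so both bias conditions hold. Also $\sigma^2=\int\psi^2-1=(1+b)^2\{4/(3\delta)-1\}$.

\textbf{Part (b).} Fix $\epsilon<1-q$ with $\sigma_\epsilon<\infty$, and let
\[
f^*(x)=(1-\delta^2)\tilde f(x)+\tfrac34\delta^2x^{-1/4}.
\]
This is a model \eqref{mixture} whose alternative density is nonincreasing and unbounded at $0$. As $\delta\downarrow0$, its null proportion is
\[
\pi_0^*=(1-\delta^2)\{1-\epsilon(1-\delta)^2\}=1-\epsilon+2\epsilon\delta+O(\delta^2).
\]
In particular, $f^*\in\mathcal M_\epsilon$ for small $\delta$. Also $\|f^*-f\|_2=O(\delta^{3/2})$ and $E_f[\hp]\to1-\epsilon$. By \eqref{cr}, every limit point of $E_{f^*}[\hp]$ is $1-\epsilon+O(\delta^{3/2})$. Fix $\delta$ so small that all these limit points lie in a compact subinterval of $(q,\pi_0^*)$.

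The variance of $\hp$ under $f^*$ tends to zero. So every subsequence has a further subsequence along which $\hp$ converges in probability to some $T$ in that subinterval. Along it, Lemma \ref{plug}(a) gives $\FDR_n\to q\pi_0^*/T$. Hence $\liminf_n\FDR_n>q$. \qed

\end{document}
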